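\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{rmq}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\un}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trait}{\par\noindent\rule{\linewidth}{.5pt}\par}

\title{How much memory does it take to forget quickly?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle moves on a flat torus with a bounded velocity, which is a function of an $N$-state Markov chain. We show that the best possible exponential rate of convergence to equilibrium is $(\log N)/T+O(\log\log N)$, where $T$ is the time needed to reach every point. This gain is impossible if the chain is reversible, or if the length of the circle is unknown. In the latter case the two-state volte-face process is exactly optimal.
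\end{abstract}

\tableofcontents

\section{Introduction: a volte-face with memory}

One bit of memory turns the diffusive random walk on a cycle into a ballistic one \cite{DHN}. The continuous version of this walk is the \emph{volte-face} process of Miclo and Monmarch\'e \cite{MM}: a particle runs at unit speed on $\RR/2\pi\ZZ$ and turns back at rate $a$. Their computation of the $L^2$ norm of its semigroup shows that the best asymptotic rate of convergence is $1$, reached at $a=1$. An Ornstein--Uhlenbeck velocity of unit variance leads to the same optimum \cite{GM}. One may wonder whether this value is imposed by the speed of the particle, or whether a particle with more memory can do better, and by how much.

\medskip

Let us fix a compact set $\cV\subset\RR^d$ of admissible velocities, not contained in an affine hyperplane. A \emph{driver} is a pair $(Q,v)$, where $Q$ generates an irreducible Markov chain $(Y_t)_{t\ge0}$ on a finite set $E$, and $v$ maps $E$ to $\cV$. The position is $X_t=X_0+\int_0^tv(Y_s)\,ds$ in $\TT^d=\RR^d/2\pi\ZZ^d$, so that $(X_t,Y_t)$ has generator
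\[
\mathcal Lf(x,y)=v(y)\cdot\nabla_xf(x,y)+\sum_{y'\in E}Q(y,y')f(x,y').
\]
Let $\nu$ be the invariant law of $Q$. The semigroup $(P_t)$ of $\mathcal L$ preserves the product $\mu$ of the uniform law and $\nu$. With $\|\cdot\|$ the operator norm in $L^2(\mu)$, we set
\[
\lambda(Q,v)=-\lim_{t\to\infty}\frac1t\log\|P_t-\mu\|,\qquad
\Lambda_N=\sup_{|E|\le N}\lambda(Q,v).
\]
No bound is imposed on the jump rates. The geometry will enter only through the convex hull $B$ of $\cV$ and the covering time
\[
T=\inf\{t>0:\ tB+2\pi\ZZ^d=\RR^d\}.
\]
Thus $T=\pi$ for $\cV=\{\pm1\}^d$, $T=\pi\sqrt d$ for the unit sphere, and $T=\pi d$ for the $2d$ unit coordinate vectors. Our main result is the following.

\trait
\begin{thm}\label{main}
There is a constant $C$, depending only on $\cV$, such that for all large $N$,
\[
\frac{\log N}{T}-C\log\log N\ \le\ \Lambda_N\ \le\ \frac{\log N+d\log\log N}{T}+C .
\]
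More precisely, some driver with at most $N$ states satisfies
\[
\forall\, t\ge N,\qquad \|P_t-\mu\|\le\exp\left(-t\left(\frac{\log N}{T}-C\log\log N\right)\right).
\]
In particular, on the circle with velocities $\pm1$, we have $\Lambda_N\sim\frac1\pi\log N$.
\end{thm}
\trait

In other words, each additional bit of memory asymptotically halves the error once more per covering time, and no design does better.

The velocities in \cite{MM,GM} are reversible processes. For this class the answer is quite different, although the value $1$ is still not the limit.

\trait
\begin{thm}\label{rev}
Let $d=1$ and $\cV=[-1,1]$. If $Q$ is reversible then, whatever the number of states,
\[
\lambda(Q,v)\le\sqrt{3\operatorname{Var}_\nu(v)}\le\sqrt3 .
\]
There are reversible drivers with $\lambda(Q,v)>1.04$.
\end{thm}
\trait

We do not know the best constant between these two values, nor the true size of the second term in Theorem \ref{main}.

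\medskip

The known limits on what memory can achieve concern mixing and relaxation times: see Chen, Lov\'asz and Pak \cite{CLP}, Ramanan and Smith \cite{RS}, and Eberle and L\"orler \cite{EL,EL2}. Theorem \ref{main} does not contradict them. On the circle, testing on $e^{ix}$ gives $\|P_t-\mu\|\ge\cos t$ for $t\le\pi/2$ as soon as $|v|\le1$, so the gain occurs only in long time. It is asked in \cite{EL} whether the asymptotic rate of a second-order lift of a diffusion is also controlled by the square root of the gap of that diffusion. After centring $v$, our processes on the circle are second-order lifts of a Brownian motion with gap $\operatorname{Var}_\nu(v)/2\le1/2$. Theorem \ref{main} therefore rules out such a control in general, and Theorem \ref{rev} provides it for reversible drivers. A different optimisation, with two velocities and a flip rate depending on the position, is studied by Dietert and Evans \cite{DE}.

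The construction closest to ours is that of Apers, Ticozzi and Sarlette \cite{ATS}. Their lifts carry a clock and mix on a graph in about the diameter time, provided the clock is suitably initialised. Here the clock must be forgotten too, and this is where almost all the memory goes. Bounding the size of a nonnegative matrix by its traces, and realising spectra through power series, are ideas from the nonnegative inverse eigenvalue problem \cite{BH,KOR,Laf}. We have not found the dependence of the optimal rate on $N$ considered before.

\medskip

Section \ref{trace} proves the upper bound of Theorem \ref{main}. Section \ref{discret} solves the same problem in discrete time, and Section \ref{continu} derives the lower bound from it. Theorem \ref{rev} is proved in Section \ref{secrev}. Section \ref{gen} determines what can be gained when the length of the circle is only approximately known. Three auxiliary lemmas are left to the appendix.

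\section{A bound from the trace}\label{trace}

As in \cite{MM}, the spaces $\{e^{in\cdot x}h(y):h\in L^2(\nu)\}$, $n\in\ZZ^d$, are orthogonal, invariant and span $L^2(\mu)$. On them $\mathcal L$ acts by the matrices
\[
K_n=Q+i\operatorname{diag}(n\cdot v),
\]
whose spectra lie in $\{\re z\le0\}$. We call \emph{nontrivial} all their eigenvalues, except for the simple eigenvalue $0$ of $K_0$. The following is Van Loan's bound \cite{VL}, which happens to be uniform in $n$.

\begin{lem}\label{reduction}
The rate $\lambda=\lambda(Q,v)$ exists, and it is the infimum of $-\re z$ over the nontrivial eigenvalues $z$. If the total jump rate from each state is at most $R$, then
\[
\|P_t-\mu\|\le e^{-\lambda t}\sum_{k<|E|}\frac{(4R\sqrt{|E|}\,t)^k}{k!}.
\]
\end{lem}

\begin{proof}
Let $\lambda$ denote this infimum. Eigenvectors give $\|P_t-\mu\|\ge e^{-\lambda t}$. Let $K$ be some $K_n$, restricted to $\un^\perp$ if $n=0$. Since $I+Q/R$ is a contraction of $L^2(\nu)$, we have $\|K+K^*\|\le4R$. In a suitable orthonormal basis $K=\Delta+U$, with $\Delta$ diagonal and $U$ strictly upper triangular. Then $U$ is also the strictly upper part of $K+K^*$, and Hilbert--Schmidt norms give $\|U\|\le4R\sqrt{|E|}$. In the Duhamel expansion of $e^{t(\Delta+U)}$, the term of order $k$ in $U$ has norm at most $e^{-\lambda t}(t\|U\|)^k/k!$, and it vanishes for $k\ge|E|$.
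\end{proof}

Translating $\cV$ adds an imaginary constant to each $K_n$, and changes neither $\|P_t-\mu\|$ nor $T$. We assume from now on that $B$ contains the ball of radius $b>0$ centred at $0$. By compactness, $TB$ covers the torus.

\medskip

Before time $T$ a part of the torus is out of reach. This forces a cancellation between the trivial eigenvalue and the others.

\begin{lem}\label{upper}
Let $0<t<T$ be such that $h=b(T-t)/\sqrt d\le\pi$. Every driver satisfies
\[
e^{\lambda(Q,v)t}\le|E|\,(2\pi/h)^d .
\]
\end{lem}

\begin{proof}
Let $x_0\in\TT^d$ be at maximal distance $\delta$ from the image of $tB$. Then $(t+\delta/b)B$ covers the torus, so $\delta\ge b(T-t)=h\sqrt d$. Consider the tent function
\[
\varphi(x_0+x)=\prod_{j=1}^d\frac{2\pi}h\left(1-\frac{|x_j|}h\right)_+,\qquad x\in[-\pi,\pi]^d .
\]
It vanishes on the image of $tB$, and $\hat\varphi(0)=1$. The Fourier coefficients of $\varphi(x_0+\cdot)$ are nonnegative, hence $\sum_n|\hat\varphi(n)|=\varphi(x_0)=(2\pi/h)^d$. Starting from $X_0=0$ we have $X_t\in tB$, and the Feynman--Kac formula gives
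\[
0=\sum_{y\in E}\EE_y\big[\varphi(X_t)\,;\,Y_t=y\big]=\sum_{n\in\ZZ^d}\hat\varphi(n)\tr e^{tK_n}.
\]
The trivial eigenvalue contributes $1$ to the right-hand side. The others contribute at most $|E|e^{-\lambda(Q,v)t}\sum_n|\hat\varphi(n)|$ in modulus.
\end{proof}

The choice $t=T(1-1/\log N)$ gives the upper bound of Theorem \ref{main}.

\section{The discrete walk}\label{discret}

Let $G$ be a finite abelian group and $S\subset G$ a set of steps. Let $m$ be the least integer such that every element of $G$ is a sum of exactly $m$ steps, and suppose that $2\le m<\infty$. We consider walks $X_{k+1}=X_k+v(Y_k)$, where $Y$ has an irreducible transition matrix $\mathsf P$ on $E$ and $v:E\to S$. The transition matrix of $(X,Y)$ splits into the blocks $M_\chi=\operatorname{diag}(\chi\circ v)\mathsf P$, indexed by the characters $\chi$ of $G$. Let $\rho$ be the largest modulus of their eigenvalues, the simple eigenvalue $1$ of $\mathsf P$ being removed. Let $\rho_N$ be the infimum of $\rho$ over $|E|\le N$.

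\trait
\begin{thm}\label{thdiscret}
For $N\ge5m^2|G|$,
\[
\left(\frac1{|G|N}\right)^{\frac1{m-1}}\le\rho_N\le\left(\frac{5m^2|G|}N\right)^{\frac1{m-1}}.
\]
\end{thm}
\trait

\begin{proof}
Some $x_0\in G$ is not a sum of $m-1$ steps. Then $\sum_\chi\overline{\chi(x_0)}\tr M_\chi^{m-1}=0$, which gives $1\le|G|N\rho^{m-1}$ as above.

For the converse, write each $g\in G$ as a \emph{word} $c_1(g)+\dots+c_m(g)$ of steps, with indices read modulo $m$. Following the word of a uniform $g$ makes the position exactly uniform. Repeating this every $m$ steps would leave the phase modulo $m$ in memory for ever, so we group the words into cycles of random length.

Define $r\ge1$ by $r^{m-1}=N/(5m^2|G|)$. Lemma \ref{clock} provides a random integer $J$, with $m\le J\le D\le5m^2r^{m-1}$, such that
\begin{equation}\label{clockeq}
|u|\le r\ \text{ and }\ \EE u^J=1\qquad\Longrightarrow\qquad u=1 .
\end{equation}
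The states are the pairs $(j,g)\in\{1,\dots,D\}\times G$, at most $N$ in number, and $v(j,g)=c_j(g)$. On leaving $(j,g)$:
\begin{itemize}
\item the counter becomes $j-1$ if $j\ge2$, and a fresh copy of $J$ if $j=1$;
\item the label $g$ is redrawn uniformly if $j\equiv1\pmod m$, and is kept otherwise.
\end{itemize}
A cycle thus consists of an incomplete word of $J\bmod m$ steps, followed by $\lfloor J/m\rfloor\ge1$ complete words. All these words have independent uniform labels.

Suppose that $1/u$ is an eigenvalue of $M_\chi$, with $|u|\le r$. By Lemma \ref{renewal}, $\EE[u^J\chi(\Sigma)]=1$, where $\Sigma$ is the displacement during a cycle. Given $J$, this displacement is uniform. Hence $\chi$ is trivial, and $u=1$ by \eqref{clockeq}. So $\rho\le1/r$.
\end{proof}

\begin{rmq}
On $\ZZ/L\ZZ$ with $L$ odd, $m=L-1$ for $S=\{\pm1\}$, whereas $m=(L-1)/2$ for $S=\{0,\pm1\}$. For large $L$, a walk that cannot stand still thus gets only half of the benefit of its memory. The same factor $2$ separates the best persistent walk from the best volte-face in \cite[Section 3]{MM}.
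\end{rmq}

\section{From discrete to continuous}\label{continu}

A finite chain in continuous time cannot wait for a deterministic duration, so each step of the walk has to be imitated with exponential times. Property \eqref{clockeq} is very sensitive to perturbations. We shall preserve it by giving all the steps exactly the same law of duration. The fluctuations of the displacement, for their part, will almost not depend on the step.

Let $\ell$ be a large integer, which is the rate we aim at. Constants $C$ depend only on $\cV$, and a quantity is called \emph{polynomial} if it is at most $\ell^C$. Choose a $(b/\ell)$-net $v_1,\dots,v_q$ of $\cV$, with $q$ polynomial. Comparing support functions shows that its convex hull $B'$ contains $(1-1/\ell)B$. In particular $q\ge2$, $B'$ contains the ball of radius $b/2$, and $T'B'$ covers the torus, where $T'=T(1+2/\ell)$. Set
\[
A=q^2\ell^4,\qquad M=A+q\ell^3,\qquad m=\left\lceil\frac{8\ell q^2M^2T'}{A}\right\rceil,\qquad \eta=\frac{T'}m,\qquad R=\frac A\eta .
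\]
All these are polynomial, and
\begin{equation}\label{small}
\frac\ell R\le\frac1{8q^2M^2},\qquad\text{so that}\qquad\left(1-\frac\ell R\right)^{-qM}\le2 .
\end{equation}
A Poisson variable of mean $A$ is at least $A+y$ with probability at most $e^{-y^2/(2(A+y))}$. It is therefore at least $M$ with probability at most $\varepsilon_0=e^{-\ell^2/4}$. We put $\delta=8q\varepsilon_0$.

\subsection*{Construction of one step}

Let $\theta=(\theta_1,\dots,\theta_q)$ be a probability vector. Let $Z_1,\dots,Z_q$ be independent Poisson variables with means $A(1-\theta_p)$. Their sum $Z$ is Poisson with mean $(q-1)A$, whatever $\theta$ is. We truncate in two stages.
\begin{itemize}
\item Draw $Z'$ from the law of $Z$ conditioned on $Z\le(q-1)(M-1)$.
\item Draw $(Z'_p)$ from the law of $(Z_p)$ conditioned on $Z=Z'$ and $\max_pZ_p<M$. This event has positive probability, since at least $q-1$ of the means are nonzero.
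\end{itemize}
Let $k_p=M-Z'_p\in\{1,\dots,M\}$. In a \emph{step of type $\theta$}, for $p=1,\dots,q$ in turn, the particle moves with velocity $v_p$ during $k_p$ independent exponential times of rate $R$.

The probability of $(k_1,\dots,k_q)$ is a product of functions of the individual $k_p$ and of a function of their sum. So the law of $k_{p+1}$ given $k_1,\dots,k_p$ depends only on $p$ and $k_1+\dots+k_p$. A step is therefore carried out by a Markov chain which records $p$, this partial sum, and the number of exponential times left at velocity $v_p$. This takes at most $q^2M^2$ states.

For $n\in\RR^d$ and $-\ell\le\re z\le0$, let
\[
s_p=z-in\cdot v_p,\qquad u_p=\frac R{R+s_p},\qquad w_\theta(z,n)=\EE\prod_{p=1}^qu_p^{k_p}.
\]
The law of $k=\sum_pk_p=qM-Z'$ does not depend on $\theta$. Hence neither does $w(z)=w_\theta(z,0)$. Put $r=w(-\ell)\ge1$. As $|u_p|\le(1-\ell/R)^{-1}$, we always have $|w_\theta(z,n)|\le r$.

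\begin{lem}\label{step}
For $-\ell\le\re z\le0$ and $n\in\RR^d$:
\begin{enumerate}[(a)]
\item $w(z)=1$ only if $z=0$;
\item if $|n|\ge8R/b$, then $|w_\theta(z,n)|\le1/2$;
\item there is a number $\beta(z,n)$, independent of $\theta$, such that
\[
\Big|w_\theta(z,n)-\beta(z,n)\,e^{i\eta\,n\cdot\sum_p\theta_pv_p}\Big|\le\delta ;
\]
\item $r^m\le Ce^{T\ell}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) With $u=R/(R+z)$ we have $1-w(z)=(1-u)\,\EE\sum_{j<k}u^j$. If $|\im z|\le(R-\ell)/(qM)$, then $|\arg u|\le1/(qM)$, so each $u^j$ in this sum has positive real part. Otherwise \eqref{small} gives
\[
|R+z|^2\ge(R-\ell)^2\big(1+(qM)^{-2}\big)>R^2,
\]
so that $|u|<1$ and $|w(z)|<1$.

(b) Since $B'$ contains the ball of radius $b/2$, two of the numbers $n\cdot v_p$ differ by at least $b|n|\ge8R$. For one of them $|\im s_p|\ge4R$, and then $|u_p|^{k_p}\le1/4$. The product of the other factors is at most $2$ in modulus, by \eqref{small}.

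(c) Let $\Omega$ be the set of vectors of nonnegative integers with all entries less than $M$ and sum at most $(q-1)(M-1)$. Viewing $Z$ as a sum of $q-1$ Poisson variables of mean $A$, we get $\PP(Z>(q-1)(M-1))\le q\varepsilon_0$, and hence $\PP((Z_p)\notin\Omega)\le2q\varepsilon_0$. The law of $(Z'_p)$ is carried by $\Omega$, where it dominates that of $(Z_p)$. So it differs from the restriction of the law of $(Z_p)$ to $\{\max_pZ_p<M\}$ by a signed measure of total mass at most $3q\varepsilon_0$ in absolute value. By \eqref{small},
\[
\Big|w_\theta(z,n)-\prod_pa_p\Big|\le6q\varepsilon_0,\qquad\text{where }a_p=\EE\big[u_p^{M-Z_p}\,;\,Z_p<M\big].
\]
Now realise $Z_p$ as the number of points of a Poisson process of rate $R$ in $[0,t_p]$, with $t_p=\eta(1-\theta_p)$. Let $\Gamma$ be its $M$-th point. Given $Z_p<M$, the variable $\Gamma-t_p$ is a sum of $M-Z_p$ exponential times, so
\[
a_p=\EE\big[e^{-s_p(\Gamma-t_p)}\,;\,\Gamma>t_p\big].
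\]
The event $\{\Gamma\le t_p\}$ has probability at most $\varepsilon_0$, and on it the integrand has modulus at most $1$ because $\re s_p\le0$. Therefore $|a_p-u_p^Me^{s_pt_p}|\le\varepsilon_0$. Both terms have modulus at most $(1-\ell/R)^{-M}$, so their products over $p$ differ by at most $2q\varepsilon_0$. Finally
\[
\prod_pu_p^Me^{s_pt_p}=\beta(z,n)\,e^{i\eta\,n\cdot\sum_p\theta_pv_p},\qquad\text{with }\beta(z,n)=e^{-\eta z}\prod_pu_p^Me^{\eta s_p}.
\]

(d) Let $x=\ell/R$, so that $Ax=\eta\ell$. Using $-\log(1-x)\le x+x^2$ and $qMx\le1$,
\[
\log\beta(-\ell,0)\le x\big(qM+1-(q-1)A\big)=x(A+q^2\ell^3+1)\le\eta(\ell+2).
\]
By (c), $r\le e^{\eta(\ell+2)+\delta}$. Hence $r^m\le e^{T'(\ell+2)+m\delta}\le Ce^{T\ell}$.
\end{proof}

\subsection*{Location of the spectrum}

Let $L=\lceil16R/b\rceil$ and $G=(2\pi/L)\ZZ^d/2\pi\ZZ^d$. For each $g\in G$, choose a probability vector $\theta(g)$ such that
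\[
x_g=T'\sum_p\theta_p(g)v_p\equiv g\pmod{2\pi\ZZ^d}.
\]
Take $J$ and $D$ from Lemma \ref{clock}, with the present $m$ and $r$. Let the pair $(j,g)$ evolve as in Section \ref{discret}, but replace each visit to $(j,g)$ by an independent step of type $\theta(g)$. After unreachable states are discarded, this defines a driver with $Q=R(\mathsf P-I)$, where $\mathsf P$ is the matrix of the jump chain. By Lemma \ref{step}(d),
\begin{equation}\label{size}
|E|\le DL^dq^2M^2\le\ell^Ce^{T\ell}.
\end{equation}

\begin{lem}\label{spectrum}
For large $\ell$, this driver satisfies $\lambda(Q,v)\ge\ell$.
\end{lem}

\begin{proof}
Let $K_nh=zh$, with $h\ne0$ and $-\ell\le\re z\le0$. This reads
\[
h(y)=\frac R{R+z-in\cdot v(y)}\,\mathsf Ph(y).
\]
Write $\Psi_j=|G|^{-1}\sum_gw_{\theta(g)}(z,n)^j$, so that $|\Psi_j|\le r^j$. Lemma \ref{renewal} and the structure of a cycle give
\begin{equation}\label{char}
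1=\EE\Big[\Psi_{J\bmod m}\,\Psi_m^{\lfloor J/m\rfloor}\Big].
\end{equation}

If $n=0$, this says that $\EE\,w(z)^J=1$. Since $|w(z)|\le r$, \eqref{clockeq} gives $w(z)=1$, and Lemma \ref{step}(a) gives $z=0$.

If $|n|\ge L$, the right-hand side of \eqref{char} has modulus at most $1/2$ by Lemma \ref{step}(b), which is absurd.

If $0<|n|<L$, then $\sum_ge^{in\cdot x_g}=0$. By Lemma \ref{step}(c), for large $\ell$,
\begin{equation}\label{word}
\big|w_{\theta(g)}(z,n)^m-\beta(z,n)^me^{in\cdot x_g}\big|\le m\delta(r+\delta)^{m-1}\le2m\delta r^m .
\end{equation}
So $r^m|\Psi_m|\le2m\delta r^{2m}\le\ell^Ce^{2T\ell-\ell^2/4}<1$. As $J\ge m$, the right-hand side of \eqref{char} has modulus at most $r^m|\Psi_m|$, which is again absurd.
\end{proof}

Given a large $N$, take $\ell=\lfloor T^{-1}\log N-C'\log\log N\rfloor$. For $C'$ large enough, \eqref{size} gives $|E|\le N/\log N$. Since $R$ is polynomial in $\ell$, we also have $4R\sqrt{|E|}\le N$. Lemmas \ref{reduction} and \ref{spectrum} yield
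\[
\|P_t-\mu\|\le e^{-\ell t}N^{|E|}e^t\le e^{N-(\ell-1)t},
\]
which is at most $e^{-(\ell-2)t}$ for $t\ge N$. This completes the proof of Theorem \ref{main}.

\section{Reversible velocities}\label{secrev}

We now prove Theorem \ref{rev}. Let $V=\operatorname{diag}(v)$, and let $\Pi$ be the orthogonal projection on the constants in $L^2(\nu)$.

\subsection*{The upper bound}

We may centre $v$ and assume that $\lambda=\lambda(Q,v)>0$. Put $\sigma^2=\nu(v^2)$. The matrix $Q$ is self-adjoint and its nonzero eigenvalues are at most $-\lambda$. Hence $Q+\lambda=\lambda\Pi-W$, where $W$ is self-adjoint, nonnegative, and $W\un=0$. For $\re z>0$ the Hermitian part of $z+W-iV$ is positive definite. So
\[
F(z)=\nu\big((z+W-iV)^{-1}\un\big)
\]
is holomorphic there, with positive real part.

If $\lambda F(z)=1$, then $h=(z+W-iV)^{-1}\un$ satisfies $(z+W-iV)h=\lambda\Pi h$, that is, $K_1h=(z-\lambda)h$. This contradicts Lemma \ref{reduction}. Therefore
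\[
U(z)=\log\left|\frac{1+\lambda F(z)}{1-\lambda F(z)}\right|
\]
is a positive harmonic function on the right half-plane. By its Poisson representation, $x\mapsto xU(x)$ is nondecreasing on $(0,\infty)$. On the other hand, $W\un=0$ and $\nu(v)=0$ give $F(x)=x^{-1}-\sigma^2x^{-3}+O(x^{-4})$ as $x\to\infty$. Thus
\[
xU(x)=2\lambda+\frac{2\lambda}{x^2}\left(\frac{\lambda^2}3-\sigma^2\right)+O(x^{-3}).
\]
A nondecreasing function stays below its limit, so $\lambda^2\le3\sigma^2$.

\subsection*{A reversible driver faster than the volte-face}

It is enough to resample the velocity at a constant rate from a well chosen law. Let $\gamma>1.04$, $\kappa$ and $f$ be given by Lemma \ref{law}. On $E=\{1,\dots,N\}$ with the uniform law, let $Q=\gamma(\Pi-I)$, and let $v(j)$ be a quantile of order $(j-\frac12)/N$ of $\kappa$. The distribution functions of $v$ and of $\kappa$ differ by at most $1/N$. The only nonzero eigenvalue of $Q$ is $-\gamma$.

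Fix $\varepsilon>0$, and suppose that $K_nh=(z-\gamma)h$ with $h\neq0$, $n\ge1$ and $\re z\ge\varepsilon$. Then $(z-inv)h=\gamma\Pi h$, so $\Pi h\ne0$ and
\[
1=\frac\gamma N\sum_{j=1}^N\frac1{z-inv(j)} .
\]
Comparing with the integral against $\kappa$, by integration by parts,
\[
\left|1-\frac{f(z/n)}n\right|\le\frac\gamma N\int_\RR\frac{n\,ds}{|z-ins|^2}\le\frac{\gamma\pi}{N\varepsilon}.
\]
But the left-hand side has a positive lower bound depending only on $\varepsilon$. Indeed, it is at least $1/2$ when $n\ge2\sup|f|$. For each of the finitely many other $n$, it is continuous and nonzero on $\{\re z\ge\varepsilon\}$ and tends to $1$ at infinity. So there is no such eigenvalue when $N$ is large. Since $K_{-n}=\overline{K_n}$, we obtain $\lambda(Q,v)\ge\gamma-\varepsilon$, and Theorem \ref{rev} follows.

\section{Generalisations}\label{gen}

\subsection{On a circle of uncertain length}

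Both of our constructions are tuned to the integer frequencies. Let us see how accurate the tuning must be, for $d=1$ and $\cV=[-1,1]$. Running a driver on a circle of length $2\pi/\xi$ amounts to replacing $v$ by $\xi v$. If we only know that $\xi\in I$, the best rate that can be guaranteed is
\[
\Lambda(I)=\sup_{(Q,v)}\ \inf_{\xi\in I}\lambda(Q,\xi v),
\]
where the number of states is now arbitrary.

\trait
\begin{thm}\label{robust}
We have $\Lambda([1,\infty))=1$, and this value is attained by the volte-face with $a=1$. Moreover,
\[
\Lambda([1-\varepsilon,1+\varepsilon])\ \underset{\varepsilon\to0}{\sim}\ \frac1\pi\log\frac1\varepsilon .
\]
\end{thm}
\trait

The upper bounds come from complex frequencies, in the spirit of the causality bounds of \cite{HSSW}. We use two facts from \cite{Ran}. First, the logarithm of the spectral radius of a holomorphic family of matrices is subharmonic (Vesentini's theorem). Second, on a plane domain with non-polar boundary, a subharmonic function is nonpositive if it is bounded above and has nonpositive upper limit at every finite boundary point.

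\begin{proof}
Fix a driver and let $\lambda=\inf_{\xi\in I}\lambda(Q,\xi v)$. For $\zeta\in\CC$, let $\alpha(\zeta)$ be the largest real part of an eigenvalue of $Q+i\zeta V$. This function is continuous, and it is subharmonic by Vesentini's theorem applied to $e^{Q+i\zeta V}$. Taking Hermitian parts gives $\alpha(\zeta)\le|\im\zeta|$. For $y\ge0$, the Feynman--Kac formula gives $e^{t(Q-yV)}\un\ge e^{-yt}\un$, so $\alpha(iy)\ge-y$.

\smallskip
\emph{The case $I=[1,\infty)$.} Here $\alpha\le-\lambda$ on the real rays $|\zeta|\ge1$. On their complement in $\CC$, write $\zeta=\sin(x+iy)$ with $|x|<\pi/2$. Then
\[
\re\sqrt{1-\zeta^2}=\cos x\cosh y\ge|\im\zeta| .
\]
So $\alpha+\lambda-\re\sqrt{1-\zeta^2}$ is subharmonic, bounded above, and nonpositive on the rays. It is thus nonpositive at $\zeta=0$, which means $\lambda\le1$. For the volte-face with $a=1$, the nontrivial eigenvalues are $-2$ and $-1\pm i\sqrt{n^2\xi^2-1}$, $n\ge1$, so that $\lambda=1$.

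\smallskip
\emph{Upper bound for $I=[1-\varepsilon,1+\varepsilon]$, $\varepsilon<1/2$.} Let $I_k=[k-\varepsilon,k+\varepsilon]$ and $\mathcal O=\CC\setminus\bigcup_{k\in\ZZ}I_k$. We have $\alpha\le-\lambda$ on $I_k$ for $k\ne0$, and $\alpha\le0$ on $I_0$. Set
\[
\psi(\zeta)=\frac1\pi\log\big|\tau+\sqrt{\tau^2-1}\big|,\qquad\tau=\frac{\sin\pi\zeta}{\sin\pi\varepsilon},
\]
with the root chosen so that $\psi\ge0$. This function is harmonic in $\mathcal O$, vanishes on the $I_k$, and differs from $|\im\zeta|$ by a bounded amount. Let $\omega$ be the harmonic measure of $I_0$ in $\mathcal O$. The maximum principle gives $\alpha\le\psi-\lambda(1-\omega)$. At $\zeta=iy$ this implies
\[
\lambda\big(1-\omega(iy)\big)\le2y+\frac1\pi\log\frac1{\sin\pi\varepsilon}.
\]
By periodicity, $\omega(iy+k)$ is the harmonic measure of $I_{-k}$ seen from $iy$, so $\sum_k\omega(iy+k)\le1$. By Harnack's inequality, $\omega(iy+k)\ge\omega(iy)/3$ for $|k|\le y/2$. Hence $\omega(iy)\le6/y$ for $y\ge2$, and it remains to take $y=\sqrt{\log(1/\varepsilon)}$.

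\smallskip
\emph{Lower bound.} Take the driver of Section \ref{continu} with velocities $\pm1$, so that $b=1$ and $T=\pi$. This time apply Lemma \ref{clock} with $\ell m$ in place of $m$. The words keep their length $m$, and each cycle now contains at least $\ell$ complete ones. Equation \eqref{char} holds with $n\xi$ in place of $n$. The cases $n=0$ and $|n|\ge L$ are unchanged, since $\xi\ge1/2$. For $0<|n|<L$, the average of $e^{in\xi x_g}$ over $G$ has modulus at most $LT'\varepsilon$. By \eqref{word} and $|\beta|\le r+\delta$,
\[
|\Psi_m|\le2r^m(m\delta+LT'\varepsilon).
\]
This is at most $e^{-4}$ if $\ell=\lfloor\pi^{-1}\log(1/\varepsilon)-C'\log\log(1/\varepsilon)\rfloor$, with $C'$ large and $\varepsilon$ small. The right-hand side of \eqref{char} then has modulus at most $r^me^{-4\ell}\le Ce^{(\pi-4)\ell}<1$. Thus $\lambda(Q,\xi v)\ge\ell$ for every $\xi\in I$.
\end{proof}

\subsection{With a potential}

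Let $\phi$ be a smooth function on the circle with $\int_0^{2\pi}e^{-\phi}=2\pi$. Following \cite[Section 5.1]{MM}, let the position solve $dX_t=v(Y_t)e^{\phi(X_t)}dt$. The diffeomorphism $x\mapsto\int_0^xe^{-\phi}$ of the circle maps this process to the flat one, and maps $e^{-\phi(x)}dx/2\pi$ to the uniform law. The two semigroups are unitarily equivalent. Theorem \ref{main} for $d=1$ and Theorem \ref{rev} therefore hold for every such target, with the same constants.

\section{Appendix}

\begin{lem}\label{clock}
Let $m\ge2$ be an integer, $r\ge1$, and $D=\lceil4m^2r^{m-1}\rceil$. There is a random integer $J$ with $m\le J\le D$ and $\PP(J=D)>0$, such that $u=1$ is the only solution of $\EE u^J=1$ with $|u|\le r$.
\end{lem}

\begin{proof}
Let $H(u)=\sum_{k=1}^{m-1}u^k/k$ and $e^{H(u)}=\sum_{j\ge0}e_ju^j$, with $e_j=0$ for $j<0$. (The number $e_j>0$ is the probability that a uniform permutation of $j$ objects has no cycle of length $m$ or more, a discrete form of Dickman's function \cite{ABT}.) Differentiating gives $je_j=e_{j-1}+\dots+e_{j-m+1}$, whence
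\[
j(e_{j-1}-e_j)=e_{j-m}\qquad(j\ge1).
\]
So $(e_j)_{j\geq0}$ is nonincreasing, and $e_0=\dots=e_{m-1}=1$. Define $J$ by $\PP(J>j)=e_j$ for $0\le j<D$ and $\PP(J>D)=0$. Then
\[
1-\EE u^J=(1-u)\Big(e^{H(u)}-\sum_{j\ge D}e_ju^j\Big).
\]
For $|u|\le r$ we have $|e^{H(u)}|\ge e^{-H(r)}$. Since $D/m\ge4H(r)$, we also have
\[
\sum_{j\ge D}e_jr^j\le e^{-D/m}\exp H(re^{1/m})\le\exp\big(-D/m+eH(r)\big)<e^{-H(r)} .
\]
The second factor therefore does not vanish.
\end{proof}

\begin{lem}\label{renewal}
Let $\mathsf P$ be the transition matrix of a finite chain $(Y_k)$. Suppose that from any state a set of \emph{final} states is hit at a bounded time $\tau\ge0$, and that from every final state the next state has the same law $\iota$. Let $c:E\to\CC$. If $h=c\,\mathsf Ph$ has a nonzero solution, then $\EE_\iota\prod_{k=0}^{\tau}c(Y_k)=1$.
\end{lem}

\begin{proof}
Iterating the equation up to time $\tau$ gives $h(y)=\iota(h)\,\EE_y\prod_{k=0}^\tau c(Y_k)$. In particular $\iota(h)\ne0$, and we integrate against $\iota$.
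\end{proof}

\begin{lem}\label{law}
Let $\gamma=\sqrt{(\pi^2-\log^23)/8}=1.0405\ldots$ There is a probability $\kappa$ on $[-1,1]$, with bounded density, such that
\[
f(z)=\gamma\int\frac{\kappa(ds)}{z-is}
\]
is bounded on $\{\re z>0\}$ and takes no positive integer value there.
\end{lem}

\begin{proof}
For $z\notin i[-1,1]$, write $\frac12\operatorname{arcsinh}(1/z)=x+iy$ with the principal branch. Then $|y|<\pi/4$, and $x$ has the sign of $\re z$. Let $H(z)=2\gamma\sinh(x+iy)$. This function is holomorphic, $H(z)\sim\gamma/z$ at infinity, $\re H$ has the sign of $\re z$, and
\begin{equation}\label{hyp}
(\im H)^2=4\gamma^2\sin^2y+(\re H)^2\tan^2y<\frac{\pi^2-\log^23}4+(\re H)^2 .
\end{equation}
This region stays at a positive distance from the poles of $\tanh$, so $f=\tanh H$ is bounded. Its real part is positive for $\re z>0$ and vanishes on $i(\RR\setminus[-1,1])$, and $f(z)\sim\gamma/z$. The Poisson representation of $\re f$ gives the stated integral form.

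The function $\tanh$ omits the value $1$. If $f(z)=n\ge2$, then $0<\re H=\operatorname{artanh}(1/n)\le\frac12\log3$ and $|\im H|\ge\pi/2$, which contradicts \eqref{hyp}.
\end{proof}

\end{document}
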